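# Packed comb inequalities for the capacitated open vehicle routing problem

Claude

*Autonomous unpublished manuscript*

In the *capacitated open vehicle routing problem* (COVRP), each route finishes at its last customer. Letchford, Lysgaard and Eglese proved that their *mixed strengthened comb* inequalities are valid for this problem. We show that each of them is dominated by a *packed comb* inequality, in which teeth of the same direction share a single term and integer rounding is replaced by an oriented bin packing problem. No parity condition is needed, and the right-hand side can improve by an arbitrarily large amount. Two further results hold when the teeth are essentially disjoint, none uses the depot in both directions, and the fleet size lies in a specified range. The new right-hand side is best possible if each normal tooth fits in a vehicle; and, under explicit conditions on demands and tooth types, we determine which of the new and old inequalities induce facets. Finally, we give instances with $n$ customers on which one new inequality yields the optimal value, whereas branch-and-cut with all symmetric, balancing and mixed strengthened comb inequalities needs at least $2^{(n-7)/4}$ leaves.

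**Keywords:** vehicle routing; branch-and-cut; valid inequalities; facets

## Introduction

A vehicle routing problem is called *open* if the work of a vehicle ends at the last customer on its route, as it does when deliveries are made by hired carriers. The two ends of an open route play different roles even when travel costs are symmetric. The associated polytope therefore has valid inequalities with no counterpart in the closed *capacitated vehicle routing problem* (CVRP).

Letchford *et al* (2007) gave a formulation of the open problem in which only the depot edges are directed. They found two classes of asymmetric inequalities, the balancing inequalities and the mixed strengthened comb inequalities. The validity of the latter is their main theorem. Later exact methods, such as that of Pessoa *et al* (2008), rely on column generation. We know of no subsequent strengthening of the theorem, and of no facet result for its inequalities.

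More is known for closed routes. Cornuéjols and Harche (1993) obtained facets from combs, and Lysgaard *et al* (2004) introduced strengthened combs. The closest relatives of our inequalities are the *path-bin* inequalities of Augerat and Pochet (see Augerat, 1995; Naddef and Rinaldi, 2002), from which we take the idea of a bin packing problem with at most two teeth per bin. Those inequalities ignore direction, and use disjoint teeth that fit in one vehicle. The idea of letting several teeth share one outer set goes back to the chain inequalities of Padberg and Hong (1980) for the travelling salesman problem.

In this paper, we strengthen both sides of the mixed strengthened comb inequality. An instance of the COVRP consists of a complete graph on $V=\{0,\ldots,n\}$, with depot $0$ and customer set $V_c=V\setminus\{0\}$, symmetric travel costs, $K$ vehicles of capacity $Q$, and demands $0<q_v\le Q$. A feasible solution partitions the customers into $K$ non-empty routes, each starting at the depot and carrying at most $Q$.

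Our main result, Theorem 1, applies to every instance and every comb covered by the earlier theorem, and to other combs as well. Theorems 2 and 3 show that, for combs with essentially disjoint teeth and under conditions on tooth types, demands and fleet size, it cannot be improved further. Theorem 4 shows that the new inequalities can be far out of reach of the old ones.

The next section recalls the formulation, presents the new inequalities and examines their strength. The section after it deals with branch-and-cut, and the last section lists some open questions. The longer proofs are in two appendices.

## Formulation and valid inequalities

### Formulation

We use the variables of Letchford *et al* (2007). The binary variable $x_{uv}=x_{vu}$ equals 1 if customers $u$ and $v$ are consecutive on a route. The variables $y_{0v}$ and $y_{v0}$ equal 1 if $v$ is first or last on its route, respectively. The *degree equations* state that each customer has degree two and that $K$ routes start and end. The *COVRP polytope* is the convex hull of the feasible vectors $(x,y)$. When we speak of the *arcs* of a solution, we regard each route as a directed cycle with a notional return to the depot.

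For $S\subseteq V_c$, let $E(S)$ be the set of edges inside $S$, and put
$$y^-(S)=\sum_{v\in S}y_{0v},\qquad y^+(S)=\sum_{v\in S}y_{v0},\qquad k(S)=\lceil q(S)/Q\rceil .$$
Let $r(S)$ be the least number of vehicles that can carry $S$. A *piece* of $S$ in a solution is a maximal sequence of consecutively visited customers of $S$. We write
$$p(S)=|S|-x(E(S)),\qquad p^-(S)=p(S)-y^-(S),\qquad p^+(S)=p(S)-y^+(S).$$
Thus $p(S)$ counts the pieces of $S$, while $p^-(S)$ counts the arcs entering $S$ from other customers and $p^+(S)$ counts the arcs leaving $S$ for other customers.

Given the degree equations, the rounded capacity inequalities read $p(S)\ge k(S)$, and the balancing inequalities read $p^-(S)\ge0$ and $p^+(S)\ge 0$. A *symmetric* inequality is one obtained from a valid CVRP inequality by substituting $y_{0v}+y_{v0}$ for the variable of each depot edge.

### Mixed strengthened comb inequalities

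Fix a non-empty *handle* $H\subseteq V_c$ and $t$ *teeth*. Tooth $i$ has a customer set $U_i$, with *inner part* $A_i=U_i\cap H\neq\emptyset$ and *outer part* $B_i=U_i\setminus H$. Put $W_i=V_c\setminus U_i$. Each tooth has one of four types. The type determines a slack $\sigma_i$, an integer $\kappa_i$, and a set of arcs that the tooth *owns*.

| Type | $\sigma_i$ | $\kappa_i$ | Arcs owned |
|---|---|---|---|
| normal ($\mathcal N$) | $p(U_i)-k(U_i)$ | $k(A_i)+k(B_i)-k(U_i)$ | between $A_i$ and $B_i$ |
| depot ($\mathcal D$) | $p(W_i)-k(W_i)$ | $k(A_i)+k(W_i\cup A_i)-k(W_i)$ | between $A_i$ and $B_i\cup\{0\}$ |
| receiving ($\mathcal R$) | $p^-(U_i)$ | $k(A_i)$ | from $B_i\cup\{0\}$ to $A_i$ |
| sending ($\mathcal S$) | $p^+(U_i)$ | $k(A_i)$ | from $A_i$ to $B_i\cup\{0\}$ |

Note that $\kappa_i\in\{0,1\}$ for a normal tooth. Put $\kappa=\sum_i\kappa_i$. We call the handle and teeth a *comb* if no arc is owned by two teeth. In a comb, the receiving teeth have disjoint inner parts, and so do the sending teeth.

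Letchford *et al* (2007, Theorem 1) count the depot as a member of every tooth outside $\mathcal N$. They assume that normal teeth have $B_i\ne\emptyset$, that $\kappa$ is odd, and that the intersection of any two teeth lies wholly inside or wholly outside $H$. The last assumption implies that no arc is owned twice. They conclude that
$$p(H)+\sum_{i=1}^t\sigma_i\ \ge\ \lceil\kappa/2\rceil \tag{1}$$
is valid. To recover their form of the inequality, observe that their $\gamma(T_i)$ equals $\kappa_i+2k(U_i)$ on $\mathcal N$, $\kappa_i+2k(W_i)$ on $\mathcal D$, and $\kappa_i+2$ otherwise. Observe also that the degree equations give $x(E(U_i))+y^-(U_i)+y^+(U_i)=|U_i|+K-p(W_i)$.

### Packed comb inequalities

Two examples suggest where (1) loses strength. First, take receiving teeth $\{1,2\}$ and $\{3\}$, disjoint from the other teeth, with $1,3\in H$ and $2\notin H$. Their slacks sum to $p^-(\{1,2,3\})+x_{13}+x_{23}$. It will turn out that the term $x_{23}$ can be deleted, by letting both teeth use customer 2.

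Second, take a receiving tooth $\{1\}$ and sending teeth $\{2\}$ and $\{3\}$, where $q_1+q_2>Q$ and $q_1+q_3>Q$. If all three slacks vanish, capacity keeps customer 1 apart from the other two, and direction keeps 2 apart from 3. The handle then has at least three pieces, although (1) asks only for two.

To deal with the first example, let $U^-$ be the union of the sets $U_i$ for $i\in\mathcal R$. Let $E^-$ be the set of edges that join $A_i$ to $U^-\setminus U_i$ for some $i\in\mathcal R$. Define $U^+$ and $E^+$ in the same way from $\mathcal S$, and put
$$\sigma^-=p^-(U^-)+x(E^-),\qquad \sigma^+=p^+(U^+)+x(E^+).$$
The following definition deals with the second example. For a normal tooth, put $\rho_i=q(U_i)-(k(U_i)-1)Q$, which is positive.

**Definition 1** A *bin* has a *load* $C\subseteq V_c$ with $q(C)\le Q$, an *entry slot* and an *exit slot*. Each slot is held by at most one tooth. A *packing* consists of a family of bins, whose loads may overlap, and a set of *dropped* normal teeth, such that:

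- (P1) each customer of $H$ lies in some load;
- (P2) for $i\in\mathcal R$ (respectively, $i\in\mathcal S$), each customer of $A_i$ lies in the load of a bin whose entry (respectively, exit) slot is held by $i$;
- (P3) each depot tooth $i$ holds at least $\kappa_i$ slots;
- (P4) for each normal tooth $i$ that is not dropped, some bin has $q(C\cap U_i)\ge\rho_i$, and $i$ holds a slot of that bin if $\kappa_i=1$.

The *cost* of a packing is the number of bins plus the number of dropped teeth. The *packing number* $b$ is the least cost of a packing.

**Theorem 1** *For every comb, the packed comb inequality*
$$\lambda:=p(H)+\sum_{i\in\mathcal N\cup\mathcal D}\sigma_i+\sigma^-+\sigma^+\ \ge\ b \tag{2}$$
*is valid for the COVRP. Moreover, $b\ge\lceil\kappa/2\rceil$, and $\lambda\le p(H)+\sum_{i=1}^t\sigma_i$ at every non-negative point satisfying the degree equations and balancing inequalities. Hence (2) dominates (1).*

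Appendix A contains the proof.

When all teeth are normal and disjoint, and each fits in one vehicle, (2) reduces to a path-bin inequality. With no teeth we have $b=r(H)$, so computing $b$ is strongly $\mathcal{NP}$-hard. Any lower bound on $b$ may be used in its place, however, and we give one in the next subsection.

The theorem extends to several handles. Let $H_1,\ldots,H_h$ be disjoint handles, each with its own teeth, and form $\sigma^-$ and $\sigma^+$ once, from the teeth of all handles together. A *link* is a customer set $J$ with a member outside all handles. For each handle $H_j$ that it meets, a link acts as an extra tooth. It owns the arcs between $J\cap H_j$ and $J\setminus H_j$, and its only requirement in a packing is to hold one slot.

**Proposition 1** *Suppose that, for each handle, no arc is owned twice, and let $b_j$ be the packing number of $H_j$. Then the following inequality is valid:*
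$$\sum_j p(H_j)+\sum_{i\in\mathcal N\cup\mathcal D}\sigma_i+\sigma^-+\sigma^++\sum_{\text{links }J}(p(J)-1)\ \ge\ \sum_j b_j .$$

This is also proved in Appendix A. The case with links alone implies the clique tree inequalities of Grötschel and Pulleyblank (1986) on customer sets.

### Tightness and facets

We return to a single handle. Call a comb *separated* if:

- it has no depot teeth;
- all receiving teeth have the same outer part $B^-$, and all sending teeth have the same outer part $B^+$ (empty if there are no such teeth);
- the inner parts, the outer parts of the normal teeth, $B^-$ and $B^+$ are pairwise disjoint.

An ordered pair $(j,l)$ of distinct teeth is *admissible* if $j\notin\mathcal S$ and $l\notin\mathcal R$. A set $F\subseteq H\setminus\bigcup_iA_i$ is *heavy* if no customer of $F$ can share a vehicle with another customer of $F$ or with a customer of a tooth. The empty set is heavy. Put
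$$m=\max\{\lceil t/2\rceil,\ |\mathcal R|,\ |\mathcal S|\}.$$

**Proposition 2** *Consider a separated comb whose normal teeth have $\kappa_i=1$, and a heavy set $F$. Put $w_i=\rho_i$ for $i\in\mathcal N$, and $w_i=\max_{v\in A_i}q_v$ otherwise. Let $\nu$ be the size of a maximum matching in the graph of admissible pairs with $w_j+w_l\le Q$. Then $b\ge|F|+t-\nu\ge|F|+m$.*

**Proof** In any packing, each tooth $i$ is either dropped or holds a slot of a bin that carries demand at least $w_i$ from $U_i$ (from $A_i$, if $i\notin\mathcal N$). Choose one such bin for each undropped tooth. Two teeth with the same bin form an edge of the graph, and these edges form a matching. The teeth therefore account for a cost of at least $t-\nu$. The customers of $F$ need $|F|$ other bins. Finally, $\nu\le\lfloor t/2\rfloor$, and no edge lies inside $\mathcal R$ or inside $\mathcal S$, so $t-\nu\ge m$. □

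The next theorem identifies $b$ as the exact minimum of $\lambda$.

**Theorem 2** *Consider a separated comb with $q(U_i)\le Q$ for all $i\in\mathcal N$. Let $Y$ be the set of customers outside the handle and the normal teeth. If $b+r(Y)\le K\le b+|Y|$, then some feasible solution satisfies (2) with equality.*

**Proof** For a normal tooth, (P4) now says that $U_i$ lies in one load, and that $i$ holds a slot of that bin if $B_i\neq\emptyset$. A dropped tooth can be given a bin of its own at the same cost, so there is a packing with $b$ bins and no dropped teeth.

Assign each normal tooth to a bin given by (P4). Assign each inner customer of a receiving or sending tooth to a bin given by (P2), and each other customer of $H$ to a bin given by (P1). Every bin is assigned something, since otherwise it could be deleted.

Make a route from the customers assigned to each bin. Those of the tooth holding the entry slot come first, beginning with any outer customers. Those of the tooth holding the exit slot, if it is a different tooth, come last, ending with any outer customers. The rest lie in $H$ and go in between, with each normal tooth kept together. Each of these $b$ routes contains one piece of $H$.

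Serve $Y$ with the other $K-b$ vehicles, placing customers of $B^-$ first and customers of $B^+$ last on each route. Then $p(H)=b$ and all other terms of $\lambda$ vanish. □

For facets we need more room in the vehicles. Given a separated comb and a heavy set $F$, put $L=H\setminus(F\cup\bigcup_iA_i)$. Let $Z$ be the set of customers outside the handle and all teeth. A *stub* of a normal tooth $i$ is a non-empty set $B\subseteq B_i$ with $q(A_i\cup B)\le Q/4$ and $r(B_i\setminus B)\le k(U_i)-1$. Put
$$K_0=|F|+m+\sum_{i\in\mathcal N}(k(U_i)-1).$$

**Theorem 3** *Consider a separated comb with $t\ge2$ teeth, neither all receiving nor all sending, and a heavy set $F$. Suppose that:*

- *(a) $q(U_i)\le Q/4$ for $i\in\mathcal R\cup\mathcal S$, and $q(L)+q_z+q_{z'}\le Q/4$ for distinct $z,z'\in Z$;*
- *(b) each normal tooth has $\kappa_i=1$, and any one or two customers of its outer part lie in a common stub;*
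- *(c) $K_0+r(Z)+4\le K\le K_0+|Z|-4$.*

*Then $b=|F|+m$, and (2) induces a facet of the COVRP polytope if and only if $t$ is odd, $|\mathcal R|<t/2$ and $|\mathcal S|<t/2$.*

**Corollary 1** *Take a comb satisfying the assumptions of Letchford et al (2007). Replace the outer part of each receiving tooth by the union $B^-$ of these parts, and do likewise for the sending teeth. Suppose that the result satisfies the hypotheses of Theorem 3. Then (1), for the original comb, induces a facet if and only if all of the following hold:*

- *$|\mathcal R|<t/2$, $|\mathcal S|<t/2$ and $F=\emptyset$;*
- *$|\mathcal R|\le1$ or $B^-=\emptyset$;*
- *$|\mathcal S|\le1$ or $B^+=\emptyset$.*

Both results are proved in Appendix B.

Condition (b) holds whenever $B_i\neq\emptyset$ and $q(U_i)\le Q/4$, but it also admits teeth that need several vehicles. The hypotheses can be met with $F$ of any size. Give demand 1 to the customers of $L\cup Z$, demand 2 to those of the teeth and demand $Q-1$ to those of $F$, and take $Q$ and $|Z|$ large. Thus the right-hand side of (1) can be arbitrarily far from the value that gives a facet.

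## Consequences for branch-and-cut

Let $P^0$ be the polytope defined by the bounds, the degree equations, the balancing inequalities and *all* symmetric inequalities. A *split* is a disjunction $\pi\cdot(x,y)\le\pi_0$ or $\pi\cdot(x,y)\ge\pi_0+1$ with integer coefficients. Let $P^{s+1}$ be the split closure of $P^s$. It consists of the points that, for every split, are convex combinations of points of $P^s$ satisfying the split. Letchford *et al* (2007, Appendix A) derive (1) by a single Chvátal–Gomory rounding from inequalities valid for $P^0$. All their comb inequalities are therefore valid for $P^1$.

**Theorem 4** *For each $d\ge2$, there is a COVRP instance with $n=4d+3$ and $K=3$, and a comb with three teeth for which (1) reads $\lambda\ge2$ and (2) reads $\lambda\ge3$, such that:*

- *(i) inequality (2) is not valid for $P^{d-1}$;*
- *(ii) inequality (2) and the degree equations give a lower bound equal to the optimal cost;*
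- *(iii) every branch-and-cut tree that proves optimality, branching on splits and using only inequalities valid for $P^1$, has at least $2^{d-1}$ leaves.*

The proof embeds the cube example of Chvátal *et al* (1989) in the COVRP. We then argue as Cornuéjols and Li (2002) do for split rank, and as Dey *et al* (2023) do for tree size.

**Proof** The handle consists of layers $\{u_j,v_j\}$ for $j=0,\ldots,2d$, and there is one further customer $z$. Let $Q=12d+2$. Customer $u_0$ has demand $8d+2$, customers $u_{2d}$ and $v_{2d}$ have demand $4d+1$, and the other $4d$ customers have demand 1. The tooth $\{u_0\}$ is receiving, and the teeth $\{u_{2d}\}$ and $\{v_{2d}\}$ are sending. The left-hand sides of (1) and (2) coincide, $\kappa=3$, and Proposition 2 gives $b\ge3$.

One vehicle can serve $u_0$ and then all customers of unit demand, ending at $z$, while $u_{2d}$ and $v_{2d}$ are served alone. This solution has $\lambda=3$, so $b=3$. Take $\lambda$ as the objective. Up to a constant, adding multiples of the degree equations turns it into non-negative COVRP costs (Letchford *et al*, 2007, Proposition 1). This proves (ii).

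For $\xi\in\{0,1\}^d$, start from the three routes $(u_0,\ldots,u_{2d})$, $(v_0,\ldots,v_{2d})$ and $(z)$. Exchange $u_{2j-1}$ with $v_{2j-1}$ whenever $\xi_j=1$, and let $\chi(\xi)$ be the resulting incidence vector. The map $\chi$ is affine, and we extend it to $[0,1]^d$. Every $\chi(\xi)$ satisfies the bounds, degree equations and balancing inequalities, and has $\lambda=2$.

We claim that $\chi(\xi)\in P^s$ whenever $\xi\in\{0,\frac12,1\}^d$ has more than $s$ fractional coordinates.

Suppose first that only $\xi_j$ is fractional. Then the eight edges between layer $2j-1$ and its neighbouring layers have value $\frac12$. Replace them by joining one customer of layer $2j-1$ to both customers of layer $2j-2$, and the other to both customers of layer $2j$. Ignoring directions, this gives a feasible CVRP solution, because $u_0$ is on one route while $u_{2d}$ and $v_{2d}$ are together on another. The two ways of doing this have the undirected version of $\chi(\xi)$ as their average. Hence $\chi(\xi)$ satisfies all symmetric inequalities. The case $s=0$ follows by convexity.

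Now let $\xi$ have more than $s+1$ fractional coordinates, so that $\chi(\xi)\in P^s$ by induction. Consider a split that $\chi(\xi)$ violates. The function $\pi\cdot\chi$ is affine with integer coefficients, so its value at $\xi$ is $\pi_0+\frac12$, and some fractional coordinate has a non-zero coefficient. Setting that coordinate to 0 and to 1 gives two points of $P^s$ that satisfy the split and have midpoint $\chi(\xi)$. This proves the claim. Taking $\xi=(\frac12,\ldots,\frac12)$ gives (i).

Each of the $2^d$ integer points $\chi(\xi)$ satisfies the branching constraints of some leaf. If three share a leaf, two of them come from vectors $\xi$ differing in at least two coordinates. Their midpoint lies in $P^1$, satisfies the branching constraints and has $\lambda=2$, so the leaf cannot be discarded. This proves (iii). □

## Conclusion

Every mixed strengthened comb inequality is dominated by a packed comb inequality, and the gain can occur in both the coefficients and the right-hand side. Under the hypotheses of Theorems 2 and 3, respectively, the new right-hand side is exact and the facet-inducing cases are characterized.

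Those two theorems do not cover depot teeth or general overlaps, and their conditions on $K$ will often fail when the fleet is as small as possible. Theorem 1 holds in all these cases, but further strengthening may be possible there. Theorem 4 concerns the formulation in $(x,y)$ and makes no claim about column generation.

We have not studied separation or carried out computational tests. Comb separation is $\mathcal{NP}$-hard for the travelling salesman problem (Finet and Drouin-Touchette, 2026), which suggests using heuristics. A natural first step would be to strengthen the combs found by existing routines, using Theorem 1 and Proposition 2.

## Appendix A

We begin by comparing the left-hand sides of (1) and (2).

**Lemma 1** *If $x\ge0$ and $p^-(S)\ge0$ for all $S\subseteq V_c$, then $\sigma^-\le\sum_{i\in\mathcal R}\sigma_i$. The corresponding statement holds for $p^+$, $\sigma^+$ and $\mathcal S$.*

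**Proof** Number the receiving teeth $1,2,\ldots$, and put $Y_j=U_1\cup\cdots\cup U_j$, with $Y_0=\emptyset$. Let $E_j$ be the set of edges between $Y_{j-1}\setminus U_j$ and $U_j\setminus Y_{j-1}$. Comparing coefficients gives
$$p^-(Y_{j-1})+p^-(U_j)=p^-(Y_j)+p^-(Y_{j-1}\cap U_j)+x(E_j).$$
Summing over $j$, we obtain $\sum_{i\in\mathcal R}\sigma_i\ge p^-(U^-)+\sum_jx(E_j)$.

Take an edge of $E^-$, with ends $v\in A_i$ and $u\in U^-\setminus U_i$. Let $j$ be the first receiving tooth containing $u$. Since $v$ lies in no receiving tooth but $i$, the edge belongs to $E_{\max\{i,j\}}$. Hence $\sum_jx(E_j)\ge x(E^-)$. The proof for sending teeth is the same. □

**Proof of Theorem 1** Given a feasible solution, we construct a packing of cost at most $\lambda$.

Open one bin for each piece of $H$. Its load is the set of all customers on the route containing that piece. Give its entry slot to the owner, if any, of the arc entering the piece. Give its exit slot to the owner, if any, of the arc leaving the piece. Each tooth then holds one slot for every arc of the solution that it owns. Condition (P1) holds, at cost $p(H)$. We now meet the other conditions.

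*Normal teeth.* If $\sigma_i\ge1$, drop the tooth. Otherwise $U_i$ has exactly $k(U_i)$ pieces, each of demand at most $Q$, and so each of demand at least $\rho_i$. Every bin whose piece of $H$ meets $A_i$ therefore has $q(C\cap U_i)\ge\rho_i$. The number of arcs of the solution between $A_i$ and $B_i$ is
$$p(A_i)+p(B_i)-p(U_i)\ge\kappa_i .$$
Thus, if $\kappa_i=1$, the tooth holds a slot of one such bin. In either case (P4) is met at an extra cost of at most $\sigma_i$.

*Depot teeth.* For $S\subseteq V_c$, exactly $2p(S)$ arcs of the solution have just one end in $S$. The sets $A_i$, $W_i$ and $B_i\cup\{0\}$ partition $V$. It follows that the number of arcs between $A_i$ and $B_i\cup\{0\}$ is
$$p(A_i)+p(W_i\cup A_i)-p(W_i)\ge\kappa_i-\sigma_i .$$
Open $\sigma_i$ bins with empty loads and give the tooth a slot in each. Then (P3) holds.

*Receiving teeth.* Consider a piece of $A_i$ and the arc $(u,v)$ entering it. If $u\in B_i\cup\{0\}$, tooth $i$ owns this arc, and so holds the entry slot of a bin whose load contains the piece. Otherwise $u$ is a customer outside $U_i$. In that case, open a new bin with the piece as its load and give the entry slot to $i$. The arc $(u,v)$ then either enters $U^-$ from another customer or lies on an edge of $E^-$. Different new bins correspond to different arcs, because the sets $A_i$ are disjoint. Hence at most $\sigma^-$ bins are opened for all receiving teeth together.

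*Sending teeth.* The same argument, with leaving arcs and exit slots, opens at most $\sigma^+$ bins.

This proves $\lambda\ge b$.

In any packing, each undropped tooth holds at least $\kappa_i$ slots. For receiving and sending teeth, this is because at least $k(A_i)$ loads are needed to cover $A_i$. A dropped tooth has $\kappa_i\le1$ and a bin has two slots, so $2b\ge\kappa$. Lemma 1 gives the remaining assertion. □

**Proof of Proposition 1** Apply the above construction to each handle. The inner parts of all receiving teeth are still disjoint, so together they need at most $\sigma^-$ new bins. Likewise, the sending teeth need at most $\sigma^+$.

If a link $J$ meets $H_j$ but holds no slot there, open a new bin for it. In that case $J\cap H_j$ is a union of pieces of $J$. These pieces are different for different handles, and none contains a member of $J$ outside the handles. So $J$ needs at most $p(J)-1$ new bins in total. Adding the costs of the $h$ packings gives the result. □

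## Appendix B

Assume the hypotheses of Theorem 3. A *partial solution* is a set of between $K_0-1$ and $K_0+4$ disjoint feasible routes that serve every customer outside $Z$ and at most three customers of $Z$. By (c), it can be completed to a feasible solution by routes inside $Z$, which do not affect $\lambda$. We call it *tight* if $\lambda=b$.

Choose one tooth as the *host*. The *string* of tooth $j$ consists of a stub if $j$ is normal, then $A_j$, then $L$ if $j$ is the host. Each of these blocks may be ordered freely. The *tip* of the string is its last non-empty block. A string may be traversed *forwards* unless its tooth is sending, and *backwards* unless its tooth is receiving.

Take $m$ routes, each with room for a forward string followed by a backward string. Place the receiving and sending strings, and put the normal strings in any positions left. By the definition of $m$, there is enough room and no route stays empty. Add:

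- one route for each customer of $F$;
- one route for each of $B^-$ and $B^+$, if non-empty;
- $k(U_j)-1$ routes for the part of $B_j$ outside the stub, for each normal tooth $j$. Fewer would not suffice, since $U_j$ needs $k(U_j)$ vehicles.

We call the result a *standard solution*. A route with two strings is a *pair*, and the arc between their tips is its *joint*.

A standard solution has between $K_0$ and $K_0+2$ routes. Each modification below changes this number by at least $-1$ and at most $2$. Apart from routes serving $F$ or the remainder of some $B_j$, every route lies in the union of $L$, two customers of $Z$, and three sets of demand at most $Q/4$. Thus all the route sets constructed below are partial solutions.

**Lemma 2** *We have $b=|F|+m$, and standard solutions are tight. There is also a feasible solution with $p(H)=b+1$ in which all other terms of $\lambda$ vanish.*

**Proof** A standard solution has $p(H)=|F|+m$, and its other terms vanish. Theorem 1 and Proposition 2 give the first assertion. The assumptions on the teeth imply $m<t$, so a pair exists. Deleting its joint gives the second. □

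**Proof of Theorem 3** *Necessity.* Suppose that $t$ is even or that $\max\{|\mathcal R|,|\mathcal S|\}>t/2$. If there is a normal tooth $i$, delete it and put $\tau=\sigma_i$. Otherwise we may assume by symmetry that $m=|\mathcal R|$; delete all sending teeth and put $\tau=\sigma^+$. In both cases $m$ is unchanged, so $\lambda-\tau\ge b$ is valid by Proposition 2.

The face induced by (2) therefore lies in the face $\tau=0$, and the containment is strict by Lemma 2. The face $\tau=0$ is itself proper. Indeed, in a standard solution we can detach the stub of $i$, or append a customer of $Z$ to a route ending in a sending tooth. Hence (2) does not induce a facet.

*Sufficiency.* Let $t$ be odd and $|\mathcal R|,|\mathcal S|\le(t-1)/2$. There is then a normal tooth, and a standard solution has exactly one unpaired string. Write $X(i)$ for any standard solution in which this is the string of tooth $i$. Such a solution exists for every $i$ and every host. Reversing all routes and exchanging $\mathcal R$ with $\mathcal S$ preserves the hypotheses, so every argument below has a *mirror image*. We use the following fact.

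$(*)$ *If $j\neq i$ is normal, some $X(i)$ traverses strings $i$ and $j$ in the same direction.*

If $i$ is normal, we can choose its direction. If $i$ is receiving, at most $(t-3)/2$ other teeth are receiving, so $j$ can take one of the $(t-1)/2$ forward positions in the pairs. The sending case is the mirror image.

By Lemma 2, (2) induces a non-empty proper face. Let
$$f=\sum\alpha_{uv}x_{uv}+\sum\beta^-_vy_{0v}+\sum\beta^+_vy_{v0}$$
be constant on this face. It suffices to find $\mu$ such that $f+\mu\lambda$ is constant on the whole polytope.

Give each arc between customers the *weight* $g(u,v)=\alpha_{uv}-\beta^+_u-\beta^-_v$. On feasible solutions, $f$ equals a constant plus the total weight of the arcs used. With $\varphi_v=\beta^-_v-\beta^+_v$, we have
$$g(u,v)-g(v,u)=\varphi_u-\varphi_v. \tag{B.1}$$
Using brackets for indicators, the weights obtained in the same way from $-\lambda$ are
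$$\begin{aligned}\hat g(u,v)={}&[u,v\in H]+[u,v\text{ lie in one normal tooth}]\\&-[(u,v)\text{ enters }U^-\text{ or }uv\in E^-]-[(u,v)\text{ leaves }U^+\text{ or }uv\in E^+].\end{aligned}$$

Take distinct $z_1,z_2,z_3\in Z$. Add to a standard solution either the routes $(z_1,z_2)$ and $(z_3)$, or the routes $(z_1,z_3)$ and $(z_2)$, and complete both in the same way. This gives $g(z_1,z_2)=g(z_1,z_3)$. Similarly, $g(z_2,z_1)=g(z_3,z_1)$. So $g$ is constant inside $Z$.

Since $x(E(V_c))=n-K$ on the polytope, we may assume that this constant is zero. All tight partial solutions then have the same weight. Step 1 defines $\mu$, and we call an arc *settled* once we know that $g=\mu\hat g$ on it.

*Step 1: joints.* Fix the host and the routes on $B^-$ and $B^+$. Include in the weight of a normal string the routes serving the rest of its tooth. Comparing versions of $X(j)$ shows that the weight of string $j$ does not depend on its stub, order or direction. Hence all these standard solutions have the same total joint weight.

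The graph of admissible pairs has minimum degree at least $(t+1)/2$. A graph on $t\ge3$ vertices with minimum degree at least $t/2$ is Hamiltonian (Dirac, 1952). Take a Hamiltonian cycle, and choose one possible joint for each of its edges. Each maximum matching of this odd cycle gives a standard solution. Any two consecutive edges are exchanged between two such matchings, so the chosen joints have a common weight $\mu$.

Deleting any two vertices from the cycle leaves a graph with a matching of size $(t-3)/2$. Every possible joint therefore occurs in a standard solution whose other joints are chosen ones. So it too has weight $\mu$.

The value $\mu$ does not depend on the host. This is clear if $L=\emptyset$. Otherwise, compare a normal host $i$ with another host $j$. Tooth $j$ has a neighbour $l\ne i$ in the graph. A joint between $L$ and $A_l$ for host $j$ is also a joint for host $i$, so the two values agree.

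Since $t\ge3$, the host can be chosen outside any given pair. Also, each tooth outside $\mathcal S$ can precede some host, and each tooth outside $\mathcal R$ can follow one. Thus the following arcs have weight $\mu$ and are settled:

- arcs from $A_j$ to $A_l$, for admissible $(j,l)$;
- arcs from $A_j$ to $L$, for $j\notin\mathcal S$;
- arcs from $L$ to $A_l$, for $l\notin\mathcal R$.

*Step 2: arcs inside $L\cup F$.* Suppose $L\ne\emptyset$. Take $X(i)$ with $i$ a normal host whose route ends with $v',v$, where $v\in L$. Moving $v$ into a joint $(u,w)$ preserves tightness, so
$$g(v',v)=g(u,v)+g(v,w)-g(u,w)=\mu .$$
If $v$ fits in a vehicle with $h\in F$, we can instead move it to either side of $h$. This gives $g(h,v)=g(v,h)=\mu$. All usable arcs inside $L\cup F$ are now settled.

*Step 3: moving an inner part.* Take $X(i)$ with string $i$ traversed forwards. Choose a pair $(j,l)$, make $l$ the host, and let $(u,w)$ be the joint, so that $u\in A_j$. Move the block $A_i$, which runs from $a$ to $a'$, into this joint. Then $p(H)$ falls by one, while $\sigma_i$ (if $i$ is normal) or $\sigma^-$ (if $i$ is receiving) rises by one. The result is tight, and $g(a',w)=g(u,w)=\mu$.

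If $i$ is normal and its stub ends at $v$, we obtain $g(v,a)=g(u,a)=\mu$. Together with the mirror image, this settles all arcs between $A_i$ and $B_i$.

If $i$ is receiving, we obtain $g(u,a)=0$. Here $j$ can be any other receiving tooth or, by $(*)$, any normal tooth. This settles all arcs from $A_j$ to $A_i$ for such $j$. The mirror image applies to sending teeth.

*Step 4: joining routes.* Suppose that a tight partial solution has one route ending at $u$ and another starting at $v$, with $\hat g(u,v)=0$. If capacity permits, joining the routes preserves tightness, so $(u,v)$ is settled. We apply this to standard solutions, with a one-customer route $(z)$ added where needed, and also use the mirror images.

- Let $u$ lie in a normal tooth, in $L$ or in $F$. It can be placed at either end of an unpaired string, or is alone on its route. This settles both arcs between $u$ and $z\in Z$, when they are usable.
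- Let $u\in B^-$. Then $\hat g(u,v)=0$ for every customer $v$, and the route on $B^-$ can end at $u$. Every other customer $v\notin F$ can start another route: an unpaired string, the route on $B^+$, the route $(z)$, or a second route on $B^-$. This settles $(u,v)$.
- Let $u\in A_i$ with $i\in\mathcal R$. In $X(i)$, a route can end at $u$. This settles the arcs from $u$ to $Z\cup B^-$.
- Let $j\ne i$ be normal. By $(*)$, the tip of string $i$ can be joined to the stub of $j$. Varying the host, we settle one direction of each edge between $A_i\cup L$ and $B_j$. If $i$ is also normal, reversing its string does the same for the edges between $B_i$ and $B_j$.

*Step 5: arcs inside the parts of a tooth.* Let $i$ be normal and let $v,v'\in B_i$. Take $X(i)$ with another tooth as host, so that the route of $i$ starts with $v,v'$ and ends at $a\in A_i$. Moving $v$ to the end preserves tightness, so $g(v,v')=g(a,v)=\mu$.

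Let $i$ be receiving and let $a,a'\in A_i$. Take $X(l)$, with $l$ normal and its route starting at a customer $u$ of its tip. Let the pair containing $i$ start with $a,a'$. Moving $a$ in front of $u$ preserves tightness, so $g(a,a')=g(a,u)=\mu$. The mirror image applies to sending teeth.

Let $j$ be normal and let $a,a'\in A_j$. Choose $i\ne j$. By $(*)$, up to mirror image, some $X(i)$ has a route ending at a customer $u$ in the tip of $i$, and a pair starting $v,\ldots,v',a,a'$, where $v,\ldots,v'$ is a stub of $j$. Combine the two routes as $\ldots,u,a,v,\ldots,v',a',\ldots$. This changes no term of $\lambda$, so
$$g(a,a')=g(u,a)+g(a,v)+g(v',a')-g(v',a)=2\mu .$$
All arcs considered in this step are therefore settled.

*Step 6: the remaining directions.* Every usable edge now has at least one settled direction, and those meeting $F$ have two. Both directions are also settled on the edges:

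- inside $Z$;
- between $Z$ and the customers of $L$ or of normal teeth;
- between the inner part of a normal tooth and that of a receiving or sending tooth;
- between $B^-$ and the receiving inner parts, and between $B^+$ and the sending inner parts.

These edges connect $V_c\setminus F$. The weights $g-\mu\hat g$ belong to $f+\mu\lambda$, so they satisfy (B.1) for some $\varphi$. This $\varphi$ must be constant on $V_c\setminus F$. Hence $g-\mu\hat g$ is symmetric there, and so vanishes on every usable arc. Thus $f+\mu\lambda$ is constant on the polytope. □

**Proof of Corollary 1** Here $\kappa=t$, which is odd. Replacing the outer parts by their unions leaves $U^\pm$ unchanged and can only shrink $E^\pm$. By Theorem 1, the face induced by (1) lies in the proper face induced by (2) for the new comb. So (1) induces a facet exactly when (2) does and the two faces coincide.

If the stated conditions hold, the two inequalities are identical, and Theorem 3 applies.

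Conversely, suppose that (1) induces a facet. Theorem 3 gives $|\mathcal R|,|\mathcal S|<t/2$. Also $F=\emptyset$, since otherwise $b>\lceil t/2\rceil$ and the face of (1) is empty.

Suppose that $|\mathcal R|\ge2$ and $B^-\neq\emptyset$. Choose $v$ in the original outer part of a receiving tooth $j$, and another receiving tooth $i$. In $X(i)$ with host $j$, append the route on $B^-$, starting at $v$, to the route on $A_i$. The result is tight for (2), with $p(H)=b$. It has $\sigma_j\ge1$ for the original tooth $j$, so it is not tight for (1), and the two faces differ. This is a contradiction. The argument for sending teeth is the mirror image. □
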